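# Computing All Optimal Symmetric Scalings of a Matrix

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $A$ be a nonnegative $n\times n$ matrix with at most $m$ nonzero entries, $n\le m\le n^2$. Golitschek and Schneider minimize the ratio of the largest to the smallest nonzero entry of $XAX^{-1}$ by maximizing a concave, piecewise linear function $\varphi$. We compute the whole of $\varphi$, and hence all intervals into which the entries can be scaled, with $\tilde O(n^2\sqrt m)$ operations on the logarithms of the entries. The best previous bound known to us is $O(n^2m)$. With a recent min-plus matrix product we also obtain $O(n^{2.997})$. Both algorithms are deterministic. In addition, we determine the worst-case number of iterations of the Golitschek–Schneider algorithm up to a logarithmic factor, and we reduce a weighted clique problem to the computation of $\varphi$.

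*Subject Classifications:* AMS(MOS): 65F35, 90C31, 90C35.

## 1. Introduction

A diagonal similarity can be used to lower the largest entry of a matrix or to raise its smallest nonzero entry, and the two aims usually conflict. Rothblum and Schneider [16] characterized the least possible ratio of these entries. Golitschek and Schneider [8] showed that a parametric minimum cycle mean $\varphi(s)$ describes all attainable pairs of bounds, and they gave an algorithm which reaches a maximum of $\varphi$ after finitely many iterations. Orlin and Rothblum [12] treated the problem by parametric network algorithms, and the parametric search of Cohen and Megiddo [7] also applies to it.

Our concern is the entire function $\varphi$. It gives the least ratio, the least ratio subject to bounds on the entries, and every other optimal compromise between the two extreme entries. The most recent work on computing such functions is by Nishida [11]. For arc weights with integer slopes of modulus at most $W$, he gives an $O((m+n\log n)n^2W)$ algorithm and notes that a symbolic form of Karp's algorithm needs $O(n^2mW)$ operations. In the scaling problem $W=1$, so this is $O(n^4)$ for full matrices and $O(n^3)$ for $m=O(n)$.

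Sections 2 and 3 contain the notation and the tools. The main result is Theorem 2 in Sect. 4. It lowers the bound to $\tilde O(n^2\sqrt m\,W)$, and for $W=1$ also to $O(n^{2.997})$. For a full matrix the latter is less than the $O(n^3)$ bound for a single iteration in [8].

In Sect. 5 we show that the algorithm of [8] makes $O(\min\{n^2,m\log n\})$ iterations and may need $\Omega(m)$. In Sect. 6 we reduce to the computation of $\varphi$ a minimum weight clique problem whose exhaustive solution costs $n^2\sqrt m$, up to logarithmic factors. The construction also yields matrices with at most $n$ nonzero entries for which $\varphi$ has nearly $n^2$ linear pieces.

## 2. Notations

Throughout, $n\ge2$ and $n\le m\le n^2$. We count arithmetic operations and comparisons at unit cost. The symbol $\tilde O$ suppresses a fixed power of the logarithm of the size parameters, including $W$.

A *network* $G=(V,E,c,b)$ is a directed graph, possibly with loops and parallel arcs, with *costs* $c:E\to\mathbb R$ and *slopes* $b:E\to\mathbb Z$. Here $|b(e)|\le W$ and $W\ge1$. As in [8], a path may repeat vertices. For a path $\beta$ we denote by $|\beta|$ its number of arcs, and by $c(\beta)$ and $b(\beta)$ the sums over its arcs. Its *type* is $(|\beta|,b(\beta))$, and its *weight* at $z=(s,\lambda)\in\mathbb R^2$ is
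$$w_z(\beta):=c(\beta)+s\,b(\beta)-\lambda|\beta| .$$
The *line* of a closed path is $y_\beta(s):=(c(\beta)+s\,b(\beta))/|\beta|$. If $G$ has a directed cycle, we put
$$\varphi_G(s):=\min\{y_\beta(s):\beta\text{ is a closed path}\}.$$
The minimum is attained by a directed cycle. Hence $\varphi_G$ is concave and piecewise linear. It has $O(n^2W)$ possible slopes if $|V|=n$, and therefore $O(n^2W)$ *pieces* (maximal intervals of linearity).

Let $A\ne0$ be a nonnegative matrix of order $n$ with at most $m$ nonzero entries, given by their logarithms $a_{ij}$. A *scaling* of $A$ is a matrix $XAX^{-1}$, where $X$ is diagonal with positive diagonal entries. The network $G_A$ has vertices $1,\dots,n$ and two arcs for each nonzero entry:
$$i\to j\ \text{ with } c=a_{ij},\ b=-1,\qquad\quad j\to i\ \text{ with } c=-a_{ij},\ b=1 .$$
Then $\varphi_A:=\varphi_{G_A}$ is the function $\varphi$ of [8, (4.6)]. Clearly $\varphi_A\le0$.

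## 3. Fundamental Results

We consider two problems, of which the first is the one solved in [8].

**Problem 1.** Find a scaling of $A$ for which the ratio of the largest to the smallest nonzero entry takes its least value $\alpha$.

**Problem 2.** Let $G$ be a network with $n$ vertices and at most $2m$ arcs which contains a directed cycle. List the pieces of $\varphi_G$, in order, with their lines.

They are connected by the following facts [8, Corollary 1, Lemma 3, Theorem 3].

**Lemma 1.** (a) *$\varphi_G(s)$ is the largest $\lambda$ for which there are numbers $x_i$ with*
$$x_i+w_{(s,\lambda)}(e)-x_j\ge0\quad\text{for every arc } e=(i,j).\tag{3.1}$$

(b) *$A$ has a scaling with all nonzero entries in $[e^{s-\rho},e^{s+\rho}]$ if and only if $\rho\ge-\varphi_A(s)$. Any solution of* (3.1) *for $G_A$ with $\lambda=-\rho$ gives such a scaling, $X=\operatorname{diag}(e^{x_i})$. In particular $\log\alpha=-2\max\varphi_A$.*

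Thus, once $\varphi_A$ is known, each desired scaling costs one shortest path computation. This takes $O(nm)$ operations by the Ford–Bellman algorithm, or $m^{1+o(1)}$ by the randomized algorithm of [9].

*Example.* For the matrix of [8, Sect. 6], with $a_{11}=a_{23}=1$, $a_{12}=a_{32}=2$, $a_{13}=4$, we have
$$\varphi_A(s)=\min\{s-\tfrac32,\ \tfrac13(s-4),\ -\tfrac13(s+1),\ 1-s\}.$$
The breakpoints $\frac14,\frac32,2$ give the intervals $[-1,\frac32]$, $[\frac23,\frac73]$, $[1,3]$ for the logarithms of the entries. The minimal attainable intervals are the convex combinations of two consecutive ones. Problem 1 asks only for the middle interval.

Fix $s$, let $z=(s,\varphi_G(s))$, and fix a solution of (3.1) at $z$. We call a path *tight* if equality holds in (3.1) on all its arcs.

**Lemma 2.** *A closed path $\beta$ is tight if and only if $y_\beta(s)=\varphi_G(s)$. A path which has the same ends as a tight path, and no greater weight at $z$, is tight.*

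*Proof.* Every path from $u$ to $v$ has weight at least $x_v-x_u$, with equality exactly when it is tight. $\square$

A *table of span $L$* from $u$ to $v$ is a set of paths from $u$ to $v$ with lengths in $[1,L]$ and pairwise different types. It has at most $3L^2W$ members. A table *represents* a finite set $S$ of paths if it is contained in $S$ and has the same least weight as $S$ at every $z\in\mathbb R^2$. We store a concatenation of two paths by its cost, its type, and pointers to the two factors.

**Lemma 3.** *Let $P$ and $Q$ be tables of span $L$, from $u$ to $v$ and from $v$ to $w$, and put $\tau=L^2W$. A table representing the set $PQ$ of all concatenations can be found with $O(\tau\log2\tau)$ operations.*

*Proof.* We may assume that $P$ and $Q$ are nonempty. Let $f(z)$ and $g(z)$ be their least weights. The two-dimensional sets among $\{z:w_z(\beta)=f(z)\}$, $\beta\in P$, subdivide the plane into convex cells. In the interior of a cell the minimizing path is unique, since the types differ. This subdivision is obtained from a three-dimensional convex hull in $O(\tau\log 2\tau)$ operations [14]. We do the same for $Q$ and overlay the two subdivisions. Each cell of the overlay belongs to a pair $(\beta,\gamma)$, and the paths $\beta\gamma$ so obtained attain $f+g$ everywhere.

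Suppose that two of these pairs give concatenations of the same type. Their weight functions differ by a constant, and both majorize and touch $f+g$, so they are equal. The second pair is then minimal in the interior of the cell of the first, and so the pairs coincide.

Hence the concatenations form a table of span $2L$, and the overlay has $O(\tau)$ cells. By Euler's formula it has $O(\tau)$ edges and vertices. A plane sweep constructs an overlay in time linear in the sizes of input and output, up to one logarithmic factor [3, Chap. 2]. $\square$

**Lemma 4.** *Given $N\ge1$ subsets of a $k$-element set, each with more than $h\ge1$ elements, one can find a set of at most $(k/h)(1+\ln N)$ elements which meets them all. The time is linear in the input size, up to a logarithmic factor.*

*Proof.* Repeatedly choose an element lying in the largest number of sets not yet met, keeping these numbers in a heap. Each choice multiplies the number of such sets by less than $1-h/k$. Hence $1+\lfloor (k/h)\ln N\rfloor$ choices suffice, and $k/h>1$. $\square$

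*Remark 1.* Lemma 4 is well known, see e.g. [10]. Lemma 3 computes the lower part of a Minkowski sum. The use of such sums in parametric dynamic programming is familiar as polytope propagation [13].

## 4. An Algorithm for the Problems 1 and 2

The algorithm keeps a set $H$ of vertices and a list $\mathcal L$ of lines. For every $s$, either $\mathcal L$ already contains a line which attains $\varphi_G(s)$, or some infinite tight path returns to $H$ at short intervals. We let these intervals grow and make $H$ smaller until it is empty.

To *sift* a family of paths, each with a designated sequence of vertices on it, means the following. If the sequence of a path repeats a vertex, add to $\mathcal L$ the line of the closed path between one pair of equal vertices. Then replace $H$ by a set, found by Lemma 4, which meets all sequences without a repetition. If there is no such sequence, $H$ becomes empty.

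The parameters $\ell\ge1$ and $K\ge2$ below are powers of two.

*Algorithm 1 (Problem 2)*

*Step 0.* Put $H:=V$ and $\mathcal L:=\emptyset$.

*Step 1.* For $h=1,2,4,\dots$, as long as $h<\ell$, do the following. For all $u\in H$, $v\in V$ and each type of length $h$, find a cheapest path of that type from $u$ to $v$, if one exists. Sift these paths, with all $h+1$ vertices designated.

*Step 2.* Put $L:=2\ell-1$. For $u,v\in H$ let the table $T_{uv}$ contain a cheapest path from $u$ to $v$ of each occurring type of length at most $L$.

*Step 3.* While $H\neq\emptyset$, perform the following *round*. Let $T^j_{uv}$ be the set of paths from $u$ to $v$ which are concatenations of $j$ members of the current tables, and let $T^{\le j}_{uv}:=T^1_{uv}\cup\dots\cup T^j_{uv}$.

a) For all $u,v\in H$, compute tables representing $T^K_{uv}$ and $T^{\le2K}_{uv}$ from
$$T^{2j}_{uw}=\bigcup_{v\in H}T^j_{uv}T^j_{vw},\qquad T^{\le2j}_{uw}=T^{\le j}_{uw}\cup\bigcup_{v\in H}T^{\le j}_{uv}T^{\le j}_{vw}.\tag{4.1}$$
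Use Lemma 3 for each product. In each union keep a cheapest path of every type.

b) Sift the members of the tables for $T^K$. The designated vertices of a member are its $K+1$ *junctions*, that is, the ends of its $K$ factors.

c) For $u,v$ in the new set $H$, let the table for $T^{\le2K}_{uv}$ be the new $T_{uv}$. Put $L:=2KL$.

*Step 4.* Return the lower envelope of $\mathcal L$.

Let $\Lambda:=C\log(2nW)$, where $C$ is a sufficiently large absolute constant.

**Theorem 1.** *Let $\ell\le n$ and $4\Lambda^3\le K\le8\Lambda^3+2n$.*

(a) *We have $|H|\le2n\Lambda/h$ before the pass $h$ of Step 1, and $|H|\le2n\Lambda/\ell$ in Step 2.*

(b) *Each round multiplies $|H|$ by at most $\Lambda/K$ and does not increase $|H|^3L^2$. There are $O(1+\log n/\log K)$ rounds.*

(c) *The algorithm returns $\varphi_G$.*

*Proof.* By the choice of $C$, we have $1+\ln N\le\Lambda$ whenever $N\le12K^2n^5W$.

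(a) A pass sifts at most $3n^3W$ paths, so Lemma 4 applies with this bound.

(b) Put $k=|H|$. Initially $k^3L^2\le4n^5$. While this inequality holds, a round sifts at most $3k^2K^2L^2W\le12K^2n^5W$ paths. By Lemma 4 the new set has at most $k\Lambda/K$ elements. Thus $k^3L^2$ is multiplied by at most $(\Lambda/K)^3(2K)^2\le1$, and the inequality persists. The number of rounds follows from $\Lambda/K\le K^{-2/3}$.

(c) Every line in $\mathcal L$ majorizes $\varphi_G$. Suppose that for some $s$ no line in the final list attains $\varphi_G(s)$. By Lemma 2, no path that is tight for this $s$ is ever sifted with a repetition. Every tight path that is sifted therefore has a designated vertex in the new set $H$.

We claim that before the pass $h$ there is an infinite tight path which starts in $H$ and whose consecutive visits to $H$ are at most $2h-1$ arcs apart. For $h=1$ we run repeatedly through a cycle of minimum mean.

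Given such a path, put $t_0=0$, and let $t_{i+1}$ be the first time $t\ge t_i+h$ at which it visits $H$. Then $t_{i+1}\le t_i+3h-2$. Replace each segment $[t_i,t_i+h]$ by the path with the same ends and type found in Step 1. The result is tight by Lemma 2, and each new segment meets the new set $H$. Consecutive visits to that set are at most $(t_{i+1}+h)-t_i\le4h-2$ arcs apart. Dropping an initial part proves the claim for $2h$.

In Step 2 we can thus cut such a path at its visits to $H$, and replace each part by a table member with the same ends and type. We obtain:

$(*)$ There is an infinite sequence of tight members of the tables $T_{uv}$, each of which begins where the preceding one ends.

A round preserves $(*)$. Indeed, divide the sequence into groups of $K$ members. Replace each group by a member of the table for $T^K$ with the same ends and no greater weight at $z$. This member is tight, and so are its $K$ factors. One of its junctions therefore lies in the new set $H$. Consecutive junctions in the new set are at most $2K$ factors apart. The part between them can be replaced by a tight member of the table for $T^{\le2K}$.

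But $(*)$ is impossible once $H$ is empty. This contradiction proves (c). $\square$

The *min-plus product* of two matrices $P,Q$ has the entries $\min_k(P_{ik}+Q_{kj})$. We can now prove our main result.

**Theorem 2.** (a) *Problem 2 can be solved deterministically with $\tilde O(n^2\sqrt m\,W)$ operations.*

(b) *Suppose that the min-plus product of real $d\times d$ matrices can be computed deterministically with $O(d^{3-\delta})$ operations, where $0<\delta\le1$. Then, for $W=1$, Problem 2 can be solved deterministically with $n^{3-\gamma+o(1)}$ operations, where $\gamma=\delta/(2+\delta)$.*

*Proof.* (a) Choose the powers of two so that $n/(2\sqrt m)<\ell\le n/\sqrt m$ and $4\Lambda^3\le K\le8\Lambda^3$. For fixed $u$, the least cost $D(v,i,j)$ of a path of type $(i,j)$ from $u$ to $v$ satisfies
$$D(v,i,j)=\min_{e=(v',v)}\{D(v',i-1,j-b(e))+c(e)\}.$$
All values with $i\le h$ are found with $O(mh^2W)$ operations. This bound also covers writing out the $O(nhW)$ paths of length $h$. By Theorem 1(a), Steps 1 and 2 cost $\tilde O(nm\ell W)$.

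A round with $k=|H|$ applies Lemma 3 $O(k^3\log K)$ times to tables of span at most $KL$. It then sifts $O(k^2K^2L^2W)$ paths with $K+1$ junctions each. Its cost is therefore $\tilde O(k^3L^2W)$. By Theorem 1 we always have $k^3L^2=\tilde O(n^3/\ell)$, and there are $O(\log n)$ rounds. Step 4 requires only sorting and scanning $\mathcal L$. The total is
$$\tilde O\big(nm\ell W+n^3W/\ell\big)=\tilde O(n^2\sqrt m\,W).$$

(b) Take $\ell=1$ and $K=2^{\lceil\sqrt{\log_2n}\,\rceil}$. This choice is admissible in Theorem 1 for large $n$. Step 1 is void, and the first tables consist of single arcs. There are $O(\sqrt{\log n})$ rounds, and each multiplies $kL$ by at most $2\Lambda$. Thus $kL\le n^{1+o(1)}$ throughout. All work other than (4.1) is $n^{2+o(1)}$.

If $L\ge n^\gamma$, then Lemma 3 evaluates (4.1) with $k^3L^2n^{o(1)}\le n^{3-\gamma+o(1)}$ operations.

If $L<n^\gamma$, we evaluate (4.1) in another way. Let $t_{uv}(i,j)$ be the cost of the member of type $(i,j)$ in the factor table from $u$ to $v$, or $\infty$ if there is none. Define
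$$P_{(u,i),(v,i',j')}:=t_{uv}(i-i',j'),\qquad Q_{(v,i',j'),(w,j)}:=t_{vw}(i',j-j'),$$
where the integer indices have modulus at most $2KL$. The entry $((u,i),(w,j))$ of the min-plus product is the least cost of a concatenation of type $(i,j)$ from $u$ to $w$. An inner index attaining it specifies the two factors. These cheapest concatenations form representing tables, as required.

For some $N=n^{1+o(1)}$, the outer dimensions are at most $N$ and the inner dimension is at most $NL$. Cut $P$ and $Q$ into blocks of order $d=\lceil n^{1-\gamma}\rceil$ and form all block products, with a large number in place of $\infty$. For each entry of the result, scan one block which attains it to find an inner index. The cost is
$$O(LN^3d^{-\delta}+N^2d)\le n^{3-\gamma+o(1)},$$
since $\gamma-\delta(1-\gamma)=-\gamma$. $\square$

Truly subcubic min-plus products are due to Alman and Vassilevska Williams [1], and deterministic ones for real entries to Chan, Itakura, Ma and Yu [6]. Barouch Essayag and Zabokritskiy [2] compute all distances in a real-weighted directed graph on $d$ vertices deterministically in time $O(d^{2.9929729})$. Applied to a graph with three layers, this permits $\delta=0.007$, and then $\gamma>0.0034$.

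**Corollary 1.** *The function $\varphi_A$, together with a solution of Problem 1, can be computed deterministically with $\tilde O(n^2\sqrt m)$ operations, and also with $O(n^{2.997})$ operations.*

*Proof.* Apply Theorem 2 to $G_A$ and read off a maximal point of $\varphi_A$. By Lemma 1 it remains to solve (3.1). We take for $x_j$ the least weight of a path ending at $j$, the empty path included. These numbers are found with $O(nm)$ operations, or with $O(\log n)$ min-plus squarings. $\square$

*Remark 2.* Hitting long paths by few vertices, and then squaring a matrix on these vertices, goes back to Ullman and Yannakakis [17]. It was applied to ratio cycles in [4]. The deterministic doubling in Step 1 is that of Karczmarz and Sankowski [10], who work with a single weight function. Here one set $H$ serves all values of $s$, and Lemma 3 makes the cost of a round proportional to $k^3L^2$ instead of $k^3L^4$. We do not claim that Corollary 1 is the fastest way to solve Problem 1 alone.

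## 5. The Number of Iterations of the Golitschek–Schneider Algorithm

We recall Algorithm 3 of [8] in the form given by [8, Remark 3]. It keeps two lines $y_1,y_2\ge\varphi_A$, both initially zero. In each iteration it computes a minimum mean cycle at the trial point $s$. Unless it recognizes $s$ as a maximal point, it obtains the line of a cycle of $G_A$ which touches $\varphi_A$ at $s$ and has nonzero slope. This line replaces $y_1$ if the slope is positive (a *left step*), and $y_2$ if it is negative (a *right step*).

The next trial point is the abscissa of the intersection of $y_1$ and $y_2$. If this is the point of the latest left step or of the latest right step, then it is a maximal point and the algorithm stops.

For our examples we need to turn networks into matrices.

**Lemma 5.** *Let $G$ be a network with $n$ vertices, slopes $\pm1$ and costs of modulus at most $M$. Suppose that $G$ has a directed cycle and that no two arcs have the same set of ends. Let $S>0$ and $R>n(M+S)$. Give $A$ one nonzero entry for each arc $e=(i,j)$, namely $a_{ij}=c(e)-R$ if $b(e)=-1$, and $a_{ji}=R-c(e)$ if $b(e)=1$. Then $\varphi_A=\varphi_G-R$ on $[-S,S]$.*

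*Proof.* Add $R$ to all costs of $G_A$. The resulting network consists of $G$ and, for each arc $e$, a reversed arc with cost $2R-c(e)$ and slope $-b(e)$. For $|s|\le S$, a directed cycle containing a reversed arc has mean at least $2R/n-(M+S)>M+S\ge\varphi_G(s)$. $\square$

**Theorem 3.** (a) *From any starting point, the algorithm of* [8] *makes $O(\min\{n^2,m\log n\})$ iterations.*

(b) *There are matrices of order $n$ with at most $m$ nonzero entries on which it makes $\Omega(m)$ iterations when started at $s=0$.*

*In particular, its worst case over all matrices of order $n$ is $\Theta(n^2)$ iterations.*

*Proof.* (a) By symmetry it suffices to count the left steps. At any time after the first of them, let $t$ be the point of the latest left step and $s$ the next trial point. Put $\xi=s-t$, and let $g>0$ be the slope of $y_1-y_2$. Since $y_2(t)\ge\varphi_A(t)=y_1(t)$, we have $\xi>0$ unless the algorithm stops.

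Suppose that a left step occurs at $s$, and mark the new values by primes. We have $y_1'(t)\ge y_1(t)$ and $y_1'(s)\le y_1(s)=y_2(s)$. Therefore
$$0\le \xi'g'=y_1(s)-y_1'(s)\le \xi(g-g').$$
If the algorithm continues, the slope of $y_1$ has strictly decreased. This proves the bound $O(n^2)$. Moreover,
$$\xi'g'^2\le \xi g'(g-g')\le \xi g^2/4 .\tag{5.1}$$

By the symmetric argument, a right step other than the first moves $s$ to the left and raises the slope of $y_2$. So it does not increase $\xi g^2$. Hence the left steps form at most two runs, in each of which $\xi g^2$ falls by a factor of at least four from one left step to the next.

Discard the first and the last iteration. Then $s$ and $t$ are abscissae of intersections of cycle lines or the zero line. Thus each value $\xi g^2$ equals $F(a)$ for a linear form $F$ in the $a_{ij}$, whose coefficients have numerators and a common denominator bounded by $n^{O(1)}$.

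Let $F_1,\dots,F_q$ be the forms of one run. By (5.1) a multiple of $a$ solves the system
$$F_i(a')\ge4F_{i+1}(a')\quad(i<q),\qquad F_q(a')\ge1 .$$
There are at most $m$ unknowns, so by Cramer's rule some solution has entries of modulus at most $m!\,n^{O(m)}$. Hence $4^{q-1}\le F_1(a')\le n^{O(m)}$, that is, $q=O(m\log n)$.

(b) We may assume that $n$ is large. Put $B=\lfloor n/5\rfloor$ and choose $N$ coprime pairs $1\le p<q\le B$, where $N\le m/2$ and $N=\Omega(m)$. Take a path $u_0,u_1,\dots,u_B$ with slopes $-1$ and a path $v_B,\dots,v_1,v_0=u_0$ with slopes $1$, all costs being zero. For each pair add an arc of slope $1$ from $u_p$ to $v_{q-1}$. At a further vertex put a loop with line $-s$.

Apart from the loop there is one directed cycle for each pair. Its line has slope $(q-p)/(q+p)$, and the cost of the added arc lets us prescribe its intercept. Write these distinct slopes as $g_i-1$, where $2>g_1>\dots>g_N>1$. Choose $\theta>0$ with $g_{i+1}<(1-\theta)g_i$ for all $i$. Put $t_i=1-\theta^{i-1}$ and prescribe the lines
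$$y^i(s)=-s-g_i(t_{i+1}-s).$$
Then $y^i(t_i)=-t_i-g_i(1-\theta)\theta^{i-1}$. On the other hand, $y^j(t_i)\ge-t_i$ for $j<i$, and $y^j(t_i)>-t_i-g_j\theta^{i-1}$ for $j>i$. So $y^i$ is the unique lowest line at $t_i$, and the loop is lowest for $s\ge1$.

Add isolated vertices to reach $n$ vertices, and apply Lemma 5 with $S=2$. Since $\varphi_A$ is concave with slopes at least $-1$, we have $\varphi_A(s)=-s-R$ for all $s\ge1$.

At $t_1=0$ the algorithm sets $y_1=y^1-R$. The next trial point is the zero of this line, which exceeds $R>1$. There the algorithm sets $y_2=-s-R$. As $y^i$ meets the line $-s$ at $t_{i+1}$, the subsequent trial points are $t_2,\dots,t_N$. $\square$

*Remark 3.* Inequality (5.1) is modelled on Radzik's analysis of Newton's method. The argument by Cramer's rule is due to Goemans. Both may be found in [15].

## 6. Weighted Cliques and Matrices with Many Breakpoints

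In this section all slopes are $\pm1$. A *block* $F$ is an acyclic network without parallel arcs, with a source and a sink, in which exactly one arc leaves the source and every arc lies on a path from source to sink. By the *paths of $F$* we mean these paths. The *value* $f(z)$ of $F$ is their least weight. The single arcs of cost zero and slopes $-1$ and $1$ are blocks $e_-$ and $e_+$.

A *chain* consists of copies of a block, the sink of each being the source of the next. A *link* of cost $\kappa$ from a vertex $u$ to the source of a block is a copy of the first arc of the block, with its tail moved to $u$ and its cost raised by $\kappa$. It acts like an arc of length zero into the source.

Let $F_1,F_2$ be blocks, and let $J$ be a finite set of pairs $(p,q)$ of positive integers with costs $\kappa(p,q)$. Take a chain of $F_1$ with junctions $u_0,u_1,\dots$ and a chain of $F_2$ with junctions $\dots,v_1,v_0$. Link $u_p$ to $v_q$ at cost $\kappa(p,q)$ for each $(p,q)\in J$. The paths from $u_0$ to $v_0$ form a block $[F_1,F_2;J]$ with value
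$$\min_{(p,q)\in J}\{pf_1(z)+qf_2(z)+\kappa(p,q)\}.\tag{6.1}$$

A *corner* of $(F_1,F_2)$ is a common zero of $f_1$ and $f_2$ near which both are affine with linearly independent gradients. At a corner, all minimal paths of $F_i$ have the same type and cost.

**Lemma 6.** *Let $F_1,F_2$ have integer costs and at most $r$ arcs each, and let $\rho$ be a positive integer. Multiply all costs by an integer $Q\ge10r^4\rho$, so that the corners are multiplied by $Q$. Then the corners have pairwise disjoint open neighbourhoods $D$ with the following properties. On $D$ the minimal paths are those at the corner, and $(f_1,f_2)$ maps $D$ affinely and bijectively onto $(-\rho,\rho)^2$.*

*Proof.* A corner solves a $2\times2$ integer system whose determinant has modulus between $1$ and $2r^2$. After the multiplication, a nonminimal path therefore has weight at least $Q/(2r^2)\ge5r^2\rho$ at the corner.

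Let $D$ be the set on which the two minimal affine functions lie in $(-\rho,\rho)$. Its points are within $2r\rho$ of the corner in each coordinate. Hence no weight on $D$ differs from its value at the corner by more than $4r^2\rho$, and the nonminimal paths keep weight at least $\rho$. The sets $D$ are disjoint because the minimal paths determine the corner. $\square$

We use this lemma to split each corner into many. Let $J\subseteq\{1,\dots,B\}^2$ consist of at least two coprime pairs. Put $\kappa(p,q)=\lceil B^4p^2/q\rceil$ and
$$\Pi:=\{(\xi,\eta):p\xi+q\eta+\kappa(p,q)\ge0\ \text{ for all }(p,q)\in J\}.$$

Each of these inequalities defines an edge of $\Pi$. To see this, let $t=p/q$. At the point $B^4(-2t,t^2)$ the left side for $(p',q')$ is $B^4q'(t-p'/q')^2$ plus a number in $[0,1)$. It is thus less than $1$ for $(p,q)$ and at least $B$ for every other pair. Lowering $\xi$ by less than $1$ makes the former zero and leaves the others positive.

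The edges occur in the order of the ratios $p/q$. By Cramer's rule the $|J|-1$ vertices of $\Pi$ have coordinates of modulus at most $2B^7$. Distribute the pairs, in this order, alternately to sets $J_1$ and $J_2$. Apply Lemma 6 with $\rho=3B^7$ and put
$$F_i':=[F_1,F_2;J_i],\qquad i=1,2.$$
We call this pair the *refinement* of $(F_1,F_2)$ by $J$. Each vertex of $\Pi$ lies on exactly one line from $J_1$ and one from $J_2$. By (6.1), it therefore gives a corner of the refinement in each set $D$.

**Lemma 7.** *For every real $r\ge1$ there is a pair of blocks with at most $r$ arcs each, integer costs bounded by $r^{O(1)}$, and $\Omega(r^2/\log^{O(1)}2r)$ corners. The blocks, these corners and their minimal types can be computed with $\tilde O(r^2)$ operations.*

*Proof.* For $r\le36$ take $(e_-,e_+)$, which has one corner. Otherwise refine the pair for $\sqrt r$ by all coprime pairs, with $B=\lfloor\sqrt r/3\rfloor$. Each new block has at most $2B\sqrt r+B^2\le r$ arcs.

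The number $Z(r)$ of corners constructed satisfies $c_0rZ(\sqrt r)\le Z(r)\le rZ(\sqrt r)$ with an absolute constant $c_0>0$. Thus $Z(r)/r^2$ loses at most a constant factor at each of the $O(\log\log r)$ levels. The bound on the costs is multiplied by $r^{O(1)}$ at the last level, and $r\cdot r^{1/2}\cdot r^{1/4}\cdots\le r^2$. Each new corner is obtained from one $2\times2$ system, and its types from (6.1). $\square$

**Theorem 4.** *Let $\Gamma$ be a complete 5-partite graph with real edge weights $\omega$ and parts of sizes $r,r,h,h,h$. With $\tilde O(h^2+hr^2)$ operations one can construct a matrix $A$ of order $\tilde O(hr)$ with $\tilde O(h^2+hr)$ nonzero entries, and $hr^2$ points lying in different pieces of $\varphi_A$, with the following property. The least weight of a 5-clique in $\Gamma$ is obtained from the values of $\varphi_A$ at these points with $O(hr^2)$ operations.*

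*Proof.* We denote the vertices of the five parts by $\mu,\nu\in\{1,\dots,r\}$ and $i,x,y\in\{1,\dots,h\}$. Whenever Lemma 6 is applied, we multiply the costs of all blocks constructed so far.

1\) By Lemma 7 there is a pair $(F_1,F_2)$ with $\tilde O(\sqrt r)$ arcs and at least $2r$ corners. The corners are extreme points of the convex set $\{f_1\ge0,\ f_2\ge0\}$, so no three lie on a line. We can therefore choose corners $z_1,\dots,z_r$ at which the minimal types of $F_1$ are pairwise different.

Every path of $F_1$ contains arcs of both slopes. Hence there is a block $\hat F=[e_-,e_+;\hat J]$ with exactly $r$ links and $r$ paths, in which the path through the $\mu$-th link has the type and cost of the minimal paths of $F_1$ at $z_\mu$.

2\) Refine $(F_1,F_2)$ by a set of $2r$ coprime pairs with $B=O(\sqrt r)$. The new blocks $F_1',F_2'$ have $\tilde O(r)$ arcs. Let $z_{\mu\nu}$ be the corner which arises from $z_\mu$ and the vertex between the edges $2\nu-1$ and $2\nu$ of $\Pi$.

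Let $\hat F'$ be $F_1'$ with its first copy of $F_1$ replaced by $\hat F$. Every path of $\hat F'$ has the type and cost of a path of $F_1'$. At $z_{\mu\nu}$ the block $\hat F'$ has paths of weight zero. All of them use the $\mu$-th link of $\hat F$ and the $\nu$-th link belonging to $J_1$.

3\) Apply Lemma 6 to $(F_1',F_2')$ with $\rho=7h^2$. We assemble a network $G$ from the following parts:

- two chains of $F_1'$, with junctions $u_0,\dots,u_h$ and $v_h,\dots,v_0$;
- a copy of $F_2'$ from $v_0$ to $u_0$;
- copies $M_1,\dots,M_h$ and $N_1,\dots,N_h$ of $\hat F'$;
- for all $p,q,x,y\in\{1,\dots,h\}$, a link of cost $p^2$ from $u_p$ to $M_x$, a link of cost $0$ from the sink of $M_x$ to $N_y$, and a link of cost $q^2$ from the sink of $N_y$ to $v_q$.

This network has $n=\tilde O(hr)$ vertices and $\tilde O(h^2+hr)$ arcs. Each directed cycle makes exactly one choice of $p,x,y,q$.

Given $(\mu,\nu,i)$, let $z=(s,\lambda)$ be the point in the neighbourhood of $z_{\mu\nu}$ where $f_1'=-2i$ and $f_2'=2i^2+4i$. At $z$, the least weight of a cycle with given $p,x,y,q$ is
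$$-2i(p+q+2)+2i^2+4i+p^2+q^2=(p-i)^2+(q-i)^2 .$$
So no cycle has negative weight, and cycles of weight zero exist for all $x,y$. They have $p=q=i$, and they use the links $\mu$ and $\nu$ in both $M_x$ and $N_y$. They all have the same known type; let $l$ be their length.

The point $z$ solves an integer system whose determinant has modulus at most $2n^2$. Hence every other cycle has weight at least $1/(2n^2)$, and its line at $s$ is at least $\lambda+1/(2n^3)$.

4\) Rescale $\omega$ so that $|\omega|\le1/(30n^3)$. Add $\omega(p,x)$, $\omega(x,y)$ and $\omega(q,y)$ to the costs of the three kinds of links in 3), where $p$ and $q$ are read as vertices of the third part. Add $\omega(\mu,x)$ and $\omega(\nu,x)$ to the links $\mu$ and $\nu$ in $M_x$, and proceed likewise in $N_y$.

Each cycle contains seven altered arcs, so its line moves by less than $1/(4n^3)$. The cycles of minimum mean at $s$ are therefore among those which had weight zero. It follows that
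$$l\,(\varphi_G(s)-\lambda)=\min_{x,y}\Big\{\omega(x,y)+\sum_{v\in\{\mu,\nu,i\}}\big(\omega(v,x)+\omega(v,y)\big)\Big\}.$$
Adding $\omega(\mu,\nu)+\omega(\mu,i)+\omega(\nu,i)$ and minimizing over $(\mu,\nu,i)$ gives the least weight of a clique.

The minimal cycles at $s$ have a common slope, so $s$ is interior to a piece, and they are minimal on all of that piece. Since their links determine $(\mu,\nu,i)$, the $hr^2$ pieces are different. Finally, we apply Lemma 5 with $S$ larger than the moduli of all these points. $\square$

**Corollary 2.** *There are matrices of order $n$ with at most $n$ nonzero entries for which $\varphi_A$ has $\Omega(n^2/\log^{O(1)}n)$ pieces.*

*Proof.* Take $h=1$ and $r=n/\log^{O(1)}n$ in Theorem 4, and add zero rows and columns. $\square$

*Remark 4.* Recursive use of copies of a network to create many breakpoints is an idea from the study of parametric shortest paths, see Carstensen [5]. Our construction is restricted to slopes $\pm1$.

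*Remark 5.* For $h\ge r$, Theorem 4 has $n\approx hr$ and $m\approx h^2$, up to logarithmic factors. Exhaustive search for the clique then costs $h^3r^2\approx n^2\sqrt m$. Any improvement of Theorem 2(a) by a power of $n$, at any density, would thus beat exhaustive search for the corresponding clique problem. For $r=1$ we see that computing $\varphi_A$ for full matrices is at least as hard as finding a triangle of minimum weight.

This is a reduction and not a lower bound, since [1] shows that exhaustive search for weighted cliques can be beaten by a small power. For $m=n$ the true exponent lies between $2$, by Corollary 2, and $5/2$, by Theorem 2. We do not know its value.
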